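# Word Travels Far: A Conditionally Tight Bicriteria Approximation for Multi-Hop Circles of Trust

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user of an online social network wants to show a post to as many of her $n$ friends as possible, while each of $k$ unwanted targets learns of it with at most a prescribed probability. This is the *Maximum Circle of Trust* problem. Dinh, Shen and Thai gave an approximation algorithm for posts that travel two hops, and heuristics for posts that travel farther.

We give a bicriteria guarantee for any number of hops and targets. For every fixed $\varepsilon>0$, a randomized algorithm finds a circle with at least a $1-1/n$ fraction of the optimal visibility, and exceeds each leakage threshold by a factor of at most $O(n^{1/4+\varepsilon}\log 2k)$. Its expected running time is polynomial if the hop limit is constant or the thresholds are at least inverse polynomial. Under the Hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal already for three hops and one target. The main step is an algorithm for a version of Minimum $p$-Union with $k$ simultaneous budgets. It loses only a factor $\log 2k$ against the best known ratio for a single budget.

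**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Information leakage, circle of trust, minimum union, lift-and-project

## 1. INTRODUCTION

Suppose that Dana is looking for a new job. She wants many friends to know, but not her manager or her clients. Hiding the post from these people is not enough, because a friend may repeat the news in his own words and others may pass it on. All that Dana controls is which friends see the post first.

Dinh, Shen and Thai [6] model this choice as the $\delta$-hop Maximum Circle of Trust problem ($\delta$-MCT). For $\delta=2$, different friends leak independently and the constraints are linear. They obtain an $O(k)$-approximation in this case. For $\delta\ge3$, the leakage paths of different friends overlap, and computing a leakage probability is #P-hard. They propose greedy heuristics without a guarantee.

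Sampling overcomes the #P-hardness once the thresholds have some slack. The overlap is the more serious difficulty. Friends whose paths share a bottleneck are together hardly riskier than one of them, so a good circle must exploit shared risk, and it must do so for all targets at once.

We ask by what factor the thresholds must be exceeded if an efficient algorithm is to match the optimal visibility. Known tools give two answers. Generic methods for submodular constraints give about $\sqrt n$ [8, 10, 16]. Adding the constraints together and applying the Minimum $p$-Union algorithm of Chlamtáč, Dinitz and Makarychev [5] gives about $k\,n^{1/4+\varepsilon}$. The factor $k$ arises because a circle that is safe on average may put all its risk on one target.

Our contributions are the following.

- We define the *Multi-Budget Union* problem and approximate it with overshoot $O(n^{1/4+\varepsilon}\log 2k)$ on all $k$ budgets simultaneously (Theorem 1). To our knowledge, no exponent below $1/2$ was known for an arbitrary polynomial number of budgets.
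- We obtain the same guarantee for $\delta$-MCT, when $\delta$ is constant or the thresholds are at least inverse polynomial (Theorem 2).
- We show that a smaller exponent, even for three hops and one target, would improve the ratio for Minimum $p$-Union and contradict the Hypergraph Dense versus Random conjecture (Theorem 3).

Section 2 defines the problem and reduces it to Multi-Budget Union. Section 3 presents the algorithm and Section 4 the inapproximability result. Related work is discussed in Section 5, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Leakage Model

We use the Sharing-Mentioning Leakage model of [6]. The network is a directed graph $G=(V,E)$ with a source $s$ and targets $t_1,\dots,t_k$. Let $F$ be the set of friends of $s$ who are not targets, and let $n=|F|$. A link $(u,v)$ is open for sharing with probability $a_{uv}$ and for mentioning with probability $p_{uv}$. Different links are independent. The two channels of one link may be independent or mutually exclusive.

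A *leakage path* is an open walk of at most $\delta$ links from $s$ to a target. It begins with a sharing link, never returns to $s$, and obeys the platform's rule. The Facebook rule requires at least one mentioning link. The Google+ rule requires the second link to be a mentioning link.

Let $R_j\subseteq F$ be the random set of friends $u$ such that some leakage path to $t_j$ begins with $(s,u)$. It can be sampled by breadth-first search on pairs (user, whether a mention has occurred). If $s$ shares with a circle $C\subseteq F$, then $t_j$ learns the message with probability
$$\ell_j(C)=\Pr[C\cap R_j\ne\emptyset].$$

### 2.2 Problem Definition

**Problem 1 ($\delta$-MCT).** *Given thresholds $\tau_1,\dots,\tau_k$, maximize the visibility $\sum_{u\in C}a_{su}$ subject to $\ell_j(C)\le\tau_j$ for all $j$.*

An *$(\alpha,\gamma)$-approximation* returns a circle with visibility at least $\mathsf{OPT}/\alpha$ and with $\ell_j(C)\le\gamma\tau_j$ for all $j$.

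We work with an explicit version of the problem. There is a set $W$ of *elements*, and each $w\in W$ has a set of friends $\Gamma(w)\subseteq F$. We say that $w$ *meets* $S\subseteq F$ if $\Gamma(w)\cap S\ne\emptyset$. For a cost vector $c\ge0$ on $W$, let $c(S)$ be the total cost of the elements that meet $S$.

**Problem 2 (Multi-Budget Union, MBU).** *Given nonnegative weights on $F$ and cost vectors $c_1,\dots,c_k$, let $\operatorname{load}(S)=\max_j c_j(S)$. Call $S$ feasible if $\operatorname{load}(S)\le1$. Find a feasible set of maximum weight.*

The load is monotone and subadditive.

**Lemma 1.** *From a $\delta$-MCT instance we can construct an MBU instance, possibly after deleting friends that lie in no feasible circle, such that with probability at least $1-2^{-n}$, for all $C$ and $j$,*
$$\ell_j(C)\le\tau_j\ \Rightarrow\ c_j(C)\le1,\qquad\text{and}\qquad \ell_j(C)\le4\tau_j\max\{1,c_j(C)\}.$$
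*The time is polynomial in the input size and $1/\min_j\tau_j$. For constant $\delta$ it is polynomial in the input size alone.*

*Proof.* Draw $N_j=\lceil3(2n+\ln k)/\tau_j\rceil$ samples of $R_j$. Each sample becomes an element $w$, with $\Gamma(w)$ equal to the sample. Its cost is $1/(2\tau_jN_j)$ in budget $j$ and zero in the others.

If $\ell_j(C)\le\tau_j$, the Chernoff bound gives $\Pr[c_j(C)>1]\le e^{-\tau_jN_j/3}$. If $\ell_j(C)>4\tau_j$, it gives $\Pr[c_j(C)<\ell_j(C)/(4\tau_j)]\le e^{-\tau_jN_j/2}$. A union bound over $C$ and $j$ proves the claim.

For constant $\delta$ we use the sampler of Karp, Luby and Madras [11]. There are at most $D=2(2|V|)^\delta$ potential leakage paths, with a channel specified on each link. Delete every friend that starts a path to some $t_j$ whose probability of being open exceeds $\tau_j$. Let $Q_j\le D\tau_j$ be the sum of the probabilities of the paths to $t_j$ that start with a remaining friend. If $Q_j=0$, ignore $t_j$.

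Otherwise, choose one of these paths in proportion to its probability, and sample the network conditioned on that path being open. Output $R_j$ with probability one over the number of these paths that are open, and output $\emptyset$ otherwise. The output meets $C$ with probability exactly $\ell_j(C)/Q_j$. The argument above now applies with the threshold $\tau_j/Q_j\ge1/D$. □

## 3. ALGORITHM FOR THE $\delta$-MCT PROBLEM

Most of this section treats unweighted MBU. We are promised a feasible set of $m$ friends, and we look for a set of nearly that size with small load.

The algorithm uses two linear programs. The first groups the friends into fixed *blocks* of small load. The second describes solutions that take many friends from every block they use. We try to sample whole blocks from it. If this fails, some element meets many different blocks, and conditioning on that element makes many friends in each of them more likely. A potential function shows that the failure cannot recur often.

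Fix $\varepsilon\in(0,1/4]$. We assume that $n$ exceeds a constant depending on $\varepsilon$, since otherwise we can try all circles. We delete all friends whose individual load exceeds 1, and use $n$ only as an upper bound on the number of friends. Put
$$\beta=\lceil n^{1/4+\varepsilon}\rceil,\quad L=4\lceil\log_2 4n\rceil,\quad \sigma=\frac m{\sqrt n},\quad \theta=\frac m\beta,\quad m'=\Big\lfloor\frac m{32L^2}\Big\rfloor .$$
If $m\le\beta$, any $m$ friends have load at most $\beta$, so assume $m>\beta$.

Let $H_i$ be the $i$th harmonic number, with $H_0=0$. A set is *good* if it has at least $m'/2$ friends and load at most $\beta(\ln k+24H_n+6)$. Our goal is a good set. We write $X\gtrsim Y$ for $X\ge Y/(\log n)^{O(1)}$, and $x(S)$ for $\sum_{u\in S}x_u$.

### 3.1 Mathematical Programming Approach

A *point* is a pair $(x,y)\in[0,1]^F\times[0,1]^W$ with
$$x_u\le y_w\quad(u\in\Gamma(w)),\qquad \sum_w c_j(w)y_w\le1\quad(j=1,\dots,k).$$
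Let $\mathcal K_0$ be the polytope of all points. At any point, for $\rho>0$,
$$x_u\ge\rho\text{ for all }u\in S\quad\Longrightarrow\quad\operatorname{load}(S)\le1/\rho. \tag{1}$$
An element is *light* at a point if $y_w<1/\beta$. The elements that are not light cost at most $\beta$ in total, in each budget.

For a polytope $\mathcal K\subseteq\mathcal K_0$, we define a linear program $\mathrm{Lift}_R(\mathcal K)$, which is a fragment of the Sherali–Adams lift [15]. For each sequence $A$ of at most $R$ elements, it has a scalar $\lambda^A\ge0$ and a vector $(x^A,y^A)\in\lambda^A\mathcal K$. The constraints are $\lambda^\emptyset=1$ and, for $|A|<R$,
$$\lambda^{Aw}=y^A_w,\qquad x^{Aw}_u=x^A_u\quad(u\in\Gamma(w)).$$
For constant $R$, its size is polynomial in that of the description of $\mathcal K$.

We call $(x^\emptyset,y^\emptyset)$ the *root*. Whenever $\lambda^A>0$, the vector $(x^A,y^A)/\lambda^A$ is a point of $\mathcal K$. Passing from $A$ to $Aw$ is called *conditioning on $w$*. It turns a point $(x,y)$ into a point $(x',y')$ with
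$$x'_u=x_u/y_w\qquad(u\in\Gamma(w)). \tag{2}$$

A feasible set $C$ gives an integral point, in which $x$ indicates $C$ and $y$ indicates the elements that meet $C$. If this point lies in $\mathcal K$, it extends to a solution of the lift with $\lambda^A=\prod_{w\in A}y_w$ and $(x^A,y^A)=\lambda^A(x,y)$.

For $\rho\in\{1,\frac12,\frac14,\dots\}$, the *layer* of *level* $\rho$ at a point is $P=\{u:\rho\le x_u<2\rho\}$. Its *mass* is $\rho|P|$.

**Lemma 2.** *If the friends with $x_u\ge\rho_*$ have total value at least $M_*\ge1$, then some layer has level at least $\rho_*/2$ and mass at least $M_*/L$.*

*Proof.* Those with $x_u<1/(2n)$ contribute at most $M_*/2$. The others lie in at most $L/4$ layers, each of level at least $\rho_*/2$. The mass of a layer is at least half its total value. □

**Lemma 3 (Sampling).** *Fix a point and $q\in(0,1]$. Let $S_1,\dots,S_r$ be disjoint sets of load at most $\beta$. Suppose that every light element $w$ meets at most $\beta y_w/q$ of them. Then in expected polynomial time we can find a set of size at least $\frac q2\sum_i|S_i|$ and load at most $\beta(\ln k+6)$.*

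*Proof.* Let $\mu=q\sum_i|S_i|$. If some $|S_i|\ge\mu$, return it. Otherwise take each $S_i$ independently with probability $q$. The size of the union has mean $\mu$ and second moment at most $2\mu^2$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $1/8$.

Fix a budget. Let $X$ be the sum, over the chosen $S_i$, of the cost of the light elements that meet $S_i$. Its terms are independent and lie in $[0,\beta]$, and the hypothesis gives $\mathbb EX\le\beta$. Hence $\mathbb Ee^{X/\beta}\le e^2$, and $X>\beta(2+\ln16k)$ has probability at most $1/(16k)$. The other elements add at most $\beta$.

A trial therefore succeeds with probability at least $1/16$. We repeat until one does. □

### 3.2 Carving the Friends into Blocks

Fix a point, a set $P$ of friends with positive values, and $q\in(0,1]$. To *carve $P$ at rate $q$*, repeat the following step while possible. Choose a light element $w$ such that $\Gamma(w)$ contains at least $\max\{1,\beta y_w/q\}$ remaining friends of $P$. Remove exactly $\lceil\beta y_w/q\rceil$ of them, as a *group* with *center* $w$.

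At the end, Lemma 3 applies to the leftover friends, taken as singletons. In every use below we have $\beta y_w/q\ge1$ for each center, so each group has fewer than $2/q$ members.

**Lemma 4.** *Take a solution of $\mathrm{Lift}_2(\mathcal K_0)$ whose root $(x,y)$ has $x(F)\ge m$. In expected polynomial time we can find either a good set, or disjoint blocks $B$ with union $U$, sequences $A(B)$, and an integer $g\ge2$, with the following properties.*

*(a) Each block has load at most $\beta$ and lies in $\Gamma(w)$ for every $w$ in $A(B)$.*

*(b) The solution satisfies*
$$x(U)-g\sum_B\lambda^{A(B)}\ge m'. \tag{3}$$

*(c) If $\sigma\ge1$, then $g=\lfloor\beta/2\rfloor$ and each block has size at most $z:=8n/m$.*

*(d) If $\sigma<1$, there is $\varphi\in[1,2n]$ such that $g=\lfloor\varphi\beta^2/(2m)\rfloor$ and each block has size at most $z:=16\varphi n/m^2$. Moreover, every element $w$ that is light at the root has $|\Gamma(w)\cap U|\le d:=8\varphi n/m$.*

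*Proof.* The friends with $x_u\ge m/(2n)$ have total value at least $m/2$. By Lemma 2 there is a layer $P_0$ of level $\rho_0\ge m/(4n)$ and mass at least $m/(2L)$. Every element that meets $P_0$ has $y_w\ge\rho_0$.

*Case $\sigma\ge1$.* Carve $P_0$ at rate $\rho_0$. If at least half of $P_0$ is left over, Lemma 3 gives a good set. Otherwise let the groups be the blocks, and let $A(B)$ consist of the center $w$ of $B$.

Each block has size less than $2/\rho_0\le z$. By (1) and (2), its load is at most $y_w/\rho_0\le4n/(m\beta)\le\beta$. Also $x(B)\ge\rho_0|B|\ge\beta y_w\ge2g\lambda^{A(B)}$. So the left side of (3) is at least $x(U)/2\ge m/(8L)$.

*Case $\sigma<1$.* Carve $P_0$ in phases, at rates $\rho_0/\varphi$ for $\varphi=2^{\lceil\log_2n\rceil},\dots,4,2,1$. Each phase works on the leftover of the previous one. If at least half of $P_0$ survives the last phase, Lemma 3 gives a good set.

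Otherwise some phase $\varphi$ removes a set $P_1$ with $|P_1|\ge|P_0|/(2L)$. This is not the first phase, whose groups would need more than $n$ members. So phase $2\varphi$ was completed before it, and every light $w$ has
$$|\Gamma(w)\cap P_1|\le2\varphi\beta y_w/\rho_0\le d .$$

Call the groups of phase $\varphi$ *clusters*. A cluster $K$ with center $w$ satisfies
$$\varphi\beta y_w/\rho_0\le|K|<2\varphi/\rho_0,\qquad \operatorname{load}(K)\le y_w/\rho_0\le|K|/\beta .$$
Suppose that the clusters of size less than $m$ cover at least half of $P_1$. Collect them until we have $m$ friends or none remain. The union has at least $m/(8L^2)$ friends and load at most $2m/\beta\le2\beta$, so it is good.

Otherwise the clusters of size at least $m$ cover half of $P_1$. For each such cluster $K$, condition on its center $w$ to get a point $(x',y')$, and carve $K$ there at rate $q=m/|K|$. If at least half of some $K$ is left over, Lemma 3 gives a good set. If not, let the new groups be the blocks. Then $|U|\ge|P_0|/(8L)$.

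For a block $B\subseteq K$ with center $w'$, put $A(B)=(w,w')$ and $\lambda=\lambda^{A(B)}=y_wy'_{w'}$. Then $\rho_0\le\lambda<\beta^{-2}$ and
$$|B|\ \ge\ \frac{\beta y'_{w'}|K|}m\ \ge\ \frac{\varphi\beta^2}m\cdot\frac\lambda{\rho_0}\ \ge\ 1 .$$
It follows that $|B|<2|K|/m\le z$ and $x(B)\ge2g\lambda$. By (1) and (2), the load of $B$ is at most $\lambda/\rho_0\le4n/(m\beta^2)\le\beta$, since $m>\beta$. The left side of (3) is at least $x(U)/2\ge m/(32L^2)$. Finally, $g\ge2$ because $\beta^2/m\ge n^{2\varepsilon}$. □

### 3.3 A Regular Sub-solution

Fix the output of Lemma 4, and let $W_0$ be the set of elements that are light at its root. Let $U'\subseteq U$ satisfy $|U\setminus U'|<m'/2$. Let $c$ be a convex combination of $c_1,\dots,c_k$, set to zero outside $W_0$. Put $h=4H_n/m'$.

Let $\mathcal K(U',c)$ be the set of points with $x_u=0$ outside $U'$ for which there exist *shares* $r_{uw}\ge0$, for $w\in W_0$ and $u\in\Gamma(w)$, such that
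$$x(B)\ge g\,x_u\qquad(u\in B), \tag{4}$$
$$\sum_w c(w)\,r_{uw}\le h\,x_u\qquad(u\in F), \tag{5}$$
$$x_u\le\beta r_{uw}+\sum_{v\in\Gamma(w)}\min\{r_{vw},\,x_v/\beta\}\qquad(w\in W_0,\ u\in\Gamma(w)). \tag{6}$$
One auxiliary variable for each minimum makes these constraints linear.

**Lemma 5.** *If the integral solution of some feasible set satisfies (3), then $\mathcal K(U',c)$ contains the integral point of a feasible set of size at least $m'/4$.*

*Proof.* Let $C$ be such a set, and let $b(S)$ be the number of blocks that intersect $S$. By Lemma 4(a), $\lambda^{A(B)}=1$ whenever $B$ intersects $C$. Hence $C_0=C\cap U'$ satisfies $|C_0|-g\,b(C_0)\ge m'/2$.

Choose $C'\subseteq C_0$ to maximize
$$\Psi(S)=|S|-g\,b(S)-\frac1h\sum_w c(w)H_{|S\cap\Gamma(w)|}.$$
The last sum is Rosenthal's potential for equal cost sharing [13]. Since $c(C_0)\le1$, we have $|C'|\ge\Psi(C')\ge\Psi(C_0)\ge m'/4$.

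Deleting all members of one block from $C'$ does not increase $\Psi$. So every block that intersects $C'$ contains at least $g$ of its members, which is (4).

Let $n_w=|C'\cap\Gamma(w)|$. Put $r_{uw}=1/n_w$ for $u\in C'$, and $r_{uw}=0$ otherwise. Deleting one friend does not increase $\Psi$, which gives (5). For (6), take $u\in C'$. If $n_w\le\beta$, the first term on the right is at least 1. If $n_w>\beta$, the sum equals 1. □

### 3.4 Finding a Cheap Piece

A *piece* is a nonempty set $P\subseteq U'$ with
$$\operatorname{load}(P)\le\beta,\qquad c(P)\le6\beta h|P| .$$
The next two lemmas concern a layer $P$, of level $\rho$ and mass $M$, at a point $(x,y)$ of a solution of $\mathrm{Lift}_R(\mathcal K(U',c))$.

**Lemma 6 (Zoom).** *Suppose that $M\ge\theta$ and that one more conditioning is available. Then we can find a good set, or a piece, or a layer after one conditioning with*
$$M'\ge\frac g{2\theta L}\,M,\qquad \rho'\ge\frac{\beta g}{4z}\,\rho .$$
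*The last outcome occurs only when $\rho<1/\beta$.*

*Proof.* Suppose that $\rho\ge1/\beta$. By (1), $P$ has load at most $\beta$, and $c(P)\le1/\rho=|P|/M\le\beta|P|/m$. So $P$ is a piece.

Otherwise $|P|=M/\rho>m$. Put $q=m/|P|$ and consider the sets $P\cap B$, which have load at most $\beta$. If Lemma 3 applies to them, we get a good set.

If it does not, some element $w$ with $0<y_w<1/\beta$ meets more than $y_w|P|/\theta$ of these sets. Choose a friend $u_B\in\Gamma(w)$ in each of them, and condition on $w$. By (2), each chosen friend has $x'_{u_B}\ge\rho/y_w\ge\rho\beta$. Their total value is at least $M/\theta$.

By (4), $x'(B)\ge gx'_{u_B}$. Since $|B|\le z$, the members of $B$ with value below $gx'_{u_B}/(2z)$ contribute at most $gx'_{u_B}/2$. The blocks are disjoint, so the friends with value at least $g\rho\beta/(2z)$ have total value at least $gM/(2\theta)\ge1$. Apply Lemma 2. □

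**Lemma 7 (Spread).** *Suppose that $\sigma<1$, $\rho\ge1/\beta$ and $M\ge1$. Then either $P$ is a piece, or the same point has a layer with*
$$M'\ge\frac\beta L\,M,\qquad \rho'\ge\frac\beta{4d}\,\rho .$$

*Proof.* By (1), $P$ has load at most $\beta$. If it is not a piece, then $c(P)>6\beta h|P|$.

Let $Q=\{v:x_v\ge\rho\beta/(2d)\}$. For each $w\in W_0$ that meets $P$, choose $u\in P\cap\Gamma(w)$. By Lemma 4(d), the friends outside $Q$ contribute at most $\rho/2$ to the sum in (6). Therefore
$$\rho/2\le\beta r_{uw}+\sum_{v\in Q\cap\Gamma(w)}r_{vw}.$$
Multiply by $c(w)$, sum over these $w$, and apply (5):
$$3\beta hM<\frac\rho2\,c(P)\le\beta h\,x(P)+h\,x(Q)\le2\beta hM+h\,x(Q).$$
Thus $x(Q)\ge\beta M$. Apply Lemma 2. □

The exponent $1/4$ comes from the next lemma.

**Lemma 8.** *Let $R=\lceil2/\varepsilon\rceil+1$. From a solution of $\mathrm{Lift}_R(\mathcal K(U',c))$ whose root has $x(F)\ge m'/4$, we can find a good set or a piece in expected polynomial time.*

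*Proof.* We follow the potential $\Pi=\rho M$ of the current layer. It never exceeds $n$.

Apply Lemma 2 at the root with $\rho_*=m'/(8n)$ and $M_*=m'/8$. This gives a layer with $\rho\gtrsim m/n$ and $M\gtrsim m$. For large $n$, it has $\rho\ge n^{-2}$, $M\ge\theta$ and $\Pi\ge\sigma^2n^{-\varepsilon}$.

We zoom whenever $M\ge\theta$ and spread otherwise, until a good set or a piece appears. We show that each step is permitted, and that at most $2/\varepsilon$ zooms produce a new layer. A conditioning is then always available, and the process stops.

*Case $\sigma\ge1$.* By Lemma 4(c), a zoom gives
$$\frac{M'}M\gtrsim\frac{\beta^2}m\ge\frac{n^{2\varepsilon}}\sigma,\qquad \frac{\rho'}\rho\gtrsim\frac{\beta^2m}n\ge\sigma n^{2\varepsilon}.$$
For large $n$ we thus have $M'\ge n^\varepsilon M/\sigma$ and $\rho'\ge\sigma n^\varepsilon\rho$. In particular, $\Pi$ does not decrease.

A zoom that produces a new layer starts from $\rho<1/\beta$. Then $M=\Pi/\rho>\beta\sigma^2n^{-\varepsilon}$, and so $M'>\beta\sigma\ge\theta$. Hence we never need to spread. The level grows by a factor of at least $n^\varepsilon$ in each zoom and never exceeds 1, which proves the bound.

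*Case $\sigma<1$.* By Lemma 4(d), a zoom gives
$$\frac{\Pi'}\Pi\gtrsim\frac{\beta g^2}{\theta z}\gtrsim\frac{\varphi\beta^6}{mn}\ge\frac\varphi\sigma\,n^{6\varepsilon},$$
and a spread gives
$$\frac{\Pi'}\Pi\gtrsim\frac{\beta^2}d\gtrsim\frac{\beta^2m}{\varphi n}\ge\frac\sigma\varphi\,n^{2\varepsilon}.$$
For large $n$, a zoom therefore multiplies $\Pi$ by at least $(\varphi/\sigma)n^{5\varepsilon}$, and a spread multiplies it by at least $\sigma/\varphi$. The first step is a zoom, and after it $\Pi\ge\sigma$.

Consider a layer with $\Pi\ge\sigma$ that was just produced by a zoom. It has $M\ge g/(2L)\ge1$. If $M\ge\theta$, we zoom again. If $M<\theta$, then
$$\rho=\Pi/M\ge\sigma/\theta=\beta/\sqrt n\ge1/\beta,$$
so Lemma 7 applies. A layer produced by this spread has mass at least $\beta/L\ge\theta$, so the next step is a zoom.

In both cases, $\Pi$ grows by a factor of at least $n^{5\varepsilon}$ from the end of one zoom to the end of the next. At these moments it lies between $\sigma\ge n^{-1/2}$ and $n$. So at most $1+0.3/\varepsilon\le2/\varepsilon$ zooms produce a new layer. □

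### 3.5 Approximation Algorithm

Algorithm 1 collects pieces, giving more weight to the budgets that it has used more. If it cannot continue, it returns an inequality that cuts off its input.

> **Algorithm 1: Round or Cut**
>
> **Input:** a solution of $\mathrm{Lift}_2(\mathcal K_0)$ with $x(F)\ge m$.
>
> 1. Apply Lemma 4. If it finds a good set, return that set.
> 2. Set $S\leftarrow\emptyset$ and $b_1,\dots,b_k\leftarrow0$.
> 3. While $|S|<m'/2$:
>    - (a) Let $U'=U\setminus S$. Let $c$ be the convex combination of the $c_j$ with weights proportional to $e^{b_j/\beta}$, restricted to $W_0$.
>    - (b) Solve $\mathrm{Lift}_R(\mathcal K(U',c))$ with $x(F)\ge m'/4$. If it is infeasible, return the cut $x(U)-g\sum_B\lambda^{A(B)}\le m'-1$.
>    - (c) Apply Lemma 8. If it finds a good set, return that set.
>    - (d) Otherwise add its piece $P$ to $S$. Increase each $b_j$ by the $c_j$-cost of the elements of $W_0$ that meet $P$.
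> 4. Return $S$.

**Lemma 9.** *There is an expected polynomial-time algorithm that returns a good set or reports failure. It does not fail if a feasible set of size $m$ exists.*

*Proof.* Each iteration of Step 3 adds a friend, so there are at most $n$ iterations.

We first show that the set returned in Step 4 is good. Let $\Phi=\sum_je^{b_j/\beta}$, which starts at $k$. A piece increases each $b_j$ by at most $\beta$. Since $e^t\le1+2t$ on $[0,1]$, it multiplies $\Phi$ by at most $1+2c(P)/\beta$.

The pieces before the last contain fewer than $m'/2$ friends. Their costs $c(P)$, each measured in its own iteration, therefore sum to at most $12\beta H_n$. The last piece has $c(P)\le\beta$. Hence
$$b_j\le\beta\ln\Phi\le\beta(\ln k+24H_n+2).$$
The elements outside $W_0$ cost at most $\beta$ more, so $S$ is good.

Now suppose that a cut is returned. By (3), the input violates it. By Lemma 5, no feasible set has an integral solution satisfying (3), since otherwise the program in Step 3(b) would be feasible. At an integral solution the left side of (3) is an integer. So the cut holds for every feasible set. Its coefficients are integers bounded by a polynomial in $n$.

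Given a separation oracle for a polyhedron whose inequalities have polynomial bit length, the ellipsoid method finds a point in it or proves it empty in oracle-polynomial time [9]. We run it on $\mathrm{Lift}_2(\mathcal K_0)$ with $x(F)\ge m$. A query that violates these constraints is answered with a violated constraint. Any other query is passed to Algorithm 1, and we stop as soon as a good set appears.

If no good set appears, every query has been cut off, and the method proves that the returned inequalities have no common solution. We then report failure. This cannot happen when a feasible set of size $m$ exists, because its integral solution satisfies all of them. □

**Theorem 1.** *For every fixed $\varepsilon>0$, there is an expected polynomial-time algorithm for MBU that returns a set of weight at least $(1-1/n)\mathsf{OPT}$ and load $O(n^{1/4+\varepsilon}\log2k)$.*

*Proof.* We work in rounds. Let $\mathsf{OPT}'$ be the optimum on the friends not yet chosen, and let $a^*$ be their largest weight. Then $\mathsf{OPT}'\ge a^*$, and $\mathsf{OPT}'$ is at least $\mathsf{OPT}$ minus the weight already chosen.

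Ignoring the friends of weight below $a^*/(2n)$ loses at most $\mathsf{OPT}'/2$. Split the others into at most $L$ classes, with weights within a factor of two in each class. Some class contains a feasible set of weight at least $\mathsf{OPT}'/(2L)$. Let $m$ be its size.

On this class, Lemma 9 finds at least $m/(128L^2)$ friends. If $m\le\beta$, we take any $m$ friends of the class instead. The weight obtained is at least $\mathsf{OPT}'/(512L^3)$. We try every class and every $m$, and keep the heaviest output.

After $\lceil512L^3\ln n\rceil$ rounds, the shortfall from $\mathsf{OPT}$ is at most $\mathsf{OPT}/n$. The total load is $O(\beta\log^5n\,\log2k)$. Running the algorithm with a smaller $\varepsilon$ absorbs the powers of $\log n$. □

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a randomized algorithm for $\delta$-MCT that, with probability at least $1-2^{-n}$, returns a circle $C$ with visibility at least $(1-1/n)\mathsf{OPT}$ and*
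$$\ell_j(C)\le O(n^{1/4+\varepsilon}\log2k)\cdot\tau_j\qquad(j=1,\dots,k).$$
*Its expected running time is polynomial in the input size and $1/\min_j\tau_j$. For constant $\delta$ it is polynomial in the input size alone.*

*Proof.* Apply Theorem 1, with weights $a_{su}$, to the instance of Lemma 1. An optimal circle is feasible for that instance. A set of load at most $\gamma$, where $\gamma\ge1$, has $\ell_j\le4\gamma\tau_j$ for every $j$. □

A user who must respect the thresholds can first divide them by the factor in Theorem 2. The output is then safe for the original thresholds, with the same probability, and nearly matches the best circle for the reduced ones.

## 4. INAPPROXIMABILITY RESULTS

In *Minimum $p$-Union* we are given $n$ sets and must choose $p$ of them whose union is smallest. Chlamtáč, Dinitz and Makarychev [5] show that, under their Hypergraph Dense versus Random conjecture, it has no polynomial-time $O(n^{1/4-\varepsilon})$-approximation for any $\varepsilon>0$. Informally, the conjecture says that a planted dense part of a random hypergraph cannot be detected efficiently below the log-density threshold. For randomized algorithms, we take the conjecture to cover randomized tests.

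**Theorem 3.** *Let $\delta\ge3$, and let $\alpha,\gamma\ge1$ be nondecreasing functions of $n$. A polynomial-time $(\alpha,\gamma)$-approximation for $\delta$-MCT with one target and an inverse-polynomial threshold gives an $O(\alpha\gamma\log n)$-approximation for Minimum $p$-Union. Hence, under the conjecture, $\alpha\gamma=O(n^{1/4-\varepsilon})$ is impossible for every $\varepsilon>0$.*

*Proof.* Let the sets be $S_1,\dots,S_n\subseteq\{1,\dots,D\}$, and put $\eta=1/(2D)$. Create a friend $u_i$ for each set, a user $v_e$ for each $e\le D$, and a target $t$. Add the following links, whose other channel has probability zero:

- $(s,u_i)$, with sharing probability 1;
- $(u_i,v_e)$ for $e\in S_i$, with mentioning probability 1;
- $(v_e,t)$, with mentioning probability $\eta$.

Every path from $s$ to $t$ has three links and obeys both platform rules. If the sets of a circle have a union of size $r$, its leakage is $1-(1-\eta)^r\in[\eta r/2,\eta r]$.

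Try every value $r^*\ge1$ for the optimal union size, the case $r^*=0$ being trivial, and put $\tau=\eta r^*$. Run the assumed algorithm repeatedly on the sets not yet chosen. If $i<p$ sets have been chosen, at least $p-i$ sets of an optimal solution remain. So the algorithm returns at least $(p-i)/\alpha$ new sets, with a union of size at most $2\gamma r^*$. After $O(\alpha\log n)$ runs we have $p$ sets. □

## 5. RELATED WORK

Circles of trust were introduced by Shen et al. [14] and by Dinh, Shen and Thai [6], on top of the independent cascade model [12]. The sets $R_j$ are the reverse reachable sets used for influence maximization by Borgs et al. [2]. Feng, Fu and Guo [7] recently gave an FPRAS for two-terminal reliability. It estimates the leakage of a given circle when there is no hop limit or platform rule, but it does not choose the circle.

The closest earlier result is the $O(n^{1/4+\varepsilon})$-approximation for Minimum $p$-Union in [5], which corresponds to MBU with one budget. That work builds on the log-density method of Bhaskara et al. [1]. Our conditioning and spreading steps are modeled on the "hair" and "backbone" steps of these papers, although our proof does not use their algorithms. Chlamtáč, Dinitz and Krauthgamer [4] used a lifted version of the method to control many local constraints in graph spanners.

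The new ingredient here is the use of fixed blocks as sampling units. A failed sample then exhibits many different blocks, so every conditioning comes with an expansion. When $m\ge\sqrt n$, this removes the need for backbone steps. When $m<\sqrt n$, it recovers the factor $\varphi$ that a backbone step loses to large element degrees.

For a general submodular constraint, Svitkina and Fleischer [16] and Iyer and Bilmes [10] give bicriteria ratios of about $\sqrt n$, with nearly matching lower bounds in the value-oracle model. The approximation of Goemans et al. [8] linearizes any number of such constraints at a similar loss. We use round-or-cut as in Carr et al. [3], and exponential weights as in Young [17].

## 6. CONCLUDING REMARKS

Nearly optimal visibility can be obtained with a leakage overshoot of $O(n^{1/4+\varepsilon}\log2k)$, in expected polynomial time when the hop limit is constant or the thresholds are at least inverse polynomial. Under the Hypergraph Dense versus Random conjecture, three hops and one target already force the exponent $1/4$. More hops and polynomially many targets do not raise it. For inverse-polynomial thresholds we use only the ability to sample $R_j$, so the guarantee also holds for the linear threshold model and other efficiently samplable triggering models [12].

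The result has limits. The lower bound is conditional. The leakage bound is informative only for thresholds below roughly $n^{-1/4}$. The exponent of the running time grows as $1/\varepsilon$, so the algorithm is not meant for use at the moment of posting. Two questions remain open: whether polynomial hardness follows from $\mathrm P\ne\mathrm{NP}$ alone, and how much visibility must be given up when the permitted overshoot is below $n^{1/4}$.
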